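\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem*{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\dJ}{\delta J}

\begin{document}

\title{Correlations from connectivity by counting round trips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\noindent
Wakhloo and Mizera showed that a large nonlinear neural network with fixed random-plus-low-rank connectivity has the correlation and response matrices of a linear network, whose gains and sources are set by single-cell statistics. We give a short proof of their theorem. It covers the same models, including partially symmetric and tightly balanced ones, and gives the same errors in network size and frequency. Like the original, it works to every order of perturbation theory. Tree-like diagrams cancel exactly between the two sides, and one spanning-forest estimate bounds all the others. No cavity network, irreducible self-energy or separate analysis of collective fluctuations is needed.
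\end{abstract}

\maketitle

\section{Introduction}

\emph{On a tree, the only way home is the way you came.} A fluctuation in a recurrent network travels along many routes, and every neuron it meets transforms it nonlinearly. Why should the resulting correlations look like those of a linear system?

In this Letter, we reduce the answer to that property of trees. The statement to be proved is the main result of Wakhloo and Mizera \cite{WM}: for $N\gg1$ neurons, the correlation and response matrices at frequency $\omega$ are
\begin{equation}
C\simeq G\Lambda G^\dagger,\qquad R\simeq G\Sigma,\qquad G=(I-V)^{-1},\qquad V=\Sigma J.
\label{eq:intro}
\end{equation}
Here $J$ is the synaptic matrix. The gain $\Sigma$ and the source $\Lambda$ are diagonal, and are explicit functions of the synapses and of the diagonals of $C$ and $R$.

The proof in Ref.~\cite{WM} first freezes the low-rank collective modes. It derives Dyson equations, estimates the self-energies, and identifies them through Schur complements and a cavity network. It then restores the collective modes by a Hessian calculation, whose remainder needs a second diagrammatic expansion.

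We instead write Eq.~\eqref{eq:intro} as a single linear equation and substitute the true $C$ and $R$ into it. On a tree-like diagram, the equation just compares departures from a cell with returns to it. All other diagrams are small, by one estimate that treats random and low-rank synapses together. The complete argument is given below. It uses no lemma of Ref.~\cite{WM} or of the earlier work on linear equivalence \cite{ShenHu,Wakhloo,Clark}.

\section{Model}

We work in the framework of Ref.~\cite{WM}. Cell $i$ has a potential $x_i$ and emits a spike train or rate $\psi_i=\psi_i[x_i]$, with
\begin{equation}
\mathcal L_i[x_i]=\sum_j J_{ij}*\psi_j+\xi_i,\qquad J(\omega)=\dJ(\omega)+U(\omega)Y(\omega)^\top .
\end{equation}
The maps $\mathcal L_i$ and $\psi_i[\cdot]$ are causal, and may be nonlinear and cell specific. The inputs $\xi_i$ and any spiking noise are independent across cells. Synaptic filters are real and causal in time, and the network is stationary. We fix exponents $p_0,g\ge0$ with $p=p_0+g>1$ and write
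\[
[\omega]=1+|\omega|,\qquad \gamma(\omega)=[\omega]^{-p}.
\]
Thus $\gamma\le1$ and $\gamma$ is integrable.

Brackets $\langle\cdot\rangle$ average over the dynamics at fixed $J$, and $\mathbb E$ averages over $\dJ$. We write $X=O(a)$ if $(\mathbb E|X|^q)^{1/q}\le c_q\,a$ for every $q$, with $c_q$ independent of $N$, cells and frequencies. For a power series this is required of each coefficient, with constants that may depend on the order. Such bounds can be multiplied (H\"older) and integrated (Minkowski).

\textbf{Conditions on disordered connections:} The pairs $(\dJ_{ij},\dJ_{ji})$, $i<j$, are independent and centered, $\dJ_{ii}=0$, and
\begin{equation}
\dJ_{ij}(\omega)=O(N^{-1/2}[\omega]^{-g}).
\label{eq:A1}
\end{equation}
This allows non-Gaussian weights, synapse-specific variances and filters, partial symmetry and random delays.

\textbf{Conditions on cells:} Let $\bar m_i=O(1)$ be the disorder-averaged mean rates. In the \emph{background}, denoted $\langle\cdot\rangle_0$, the recurrent input is replaced by the deterministic constant $U(0)Y(0)^\top\bar m$, so the cells are independent. Let $\hat x_i(t)$ be the response field: inserting it in an average differentiates with respect to the input of cell $i$ at time $t$ \cite{MSR,HRS}. Equal-time responses vanish (It\^o convention). With the frequency-conserving delta function removed, each background cumulant obeys
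\begin{equation}
\langle \hat x_i(\omega_1)\cdots\hat x_i(\omega_a)\,\psi_i(\omega_{a+1})\cdots\psi_i(\omega_{a+b})\rangle_{0,c}
=O\big([\omega_1]^{-p_0}\cdots[\omega_a]^{-p_0}\big).
\label{eq:A2}
\end{equation}

\textbf{Conditions on structured connections:} The matrices $U$ and $Y$ are deterministic and $N\times r$, with $r$ bounded, $|U_{i\rho}|\le u[\omega]^{-g}$ and $|Y_{i\rho}|\le y$. Let $R^s$ be the response of the network that keeps $\dJ$ but has its structured input frozen at the background value. The loop gain of the collective modes and their propagator are
\[
\Omega=Y^\top R^sU,\qquad Q=(I-\Omega)^{-1}.
\]
The modes are stable, so that $UQY^\top$ is a causal filter, and
\begin{equation}
uy\,Q(\omega)=O(\beta/N),\qquad 1\le\beta(\omega)\le\min\{\sqrt N,[\omega]^p\}.
\label{eq:A3}
\end{equation}
This is the balance condition of Ref.~\cite{WM}, where $Q$ is identified with $I+R^{(\kappa)}$ and $R^{(\kappa)}$ is the collective response. The low-rank example of that paper has $uy\sim N^{-1}$ and $\beta=1$. Its tightly balanced example has $uy\sim N^{-1/2}$ and the largest allowed $\beta$. Note that $Q$ may depend on $\dJ$.

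\section{Spike covariance}

We study $C_{ij}(\omega)=\langle\psi_i(\omega)\psi_j(-\omega)\rangle_c$ and $R_{ij}(\omega)=\langle\psi_i(\omega)\hat x_j(-\omega)\rangle_c$. The diagonal matrices in Eq.~\eqref{eq:intro} are
\begin{equation}
\Sigma_{ii}=\frac{R_{ii}}{1+R_{ii}K_i},\qquad
\Lambda_{ii}=\frac{C_{ii}-|R_{ii}|^2P_i}{|1+R_{ii}K_i|^2},
\label{eq:SL}
\end{equation}
where $K_i=\sum_k\dJ_{ik}R_{kk}\dJ_{ki}$ and $P_i=\sum_k|\dJ_{ik}|^2C_{kk}$.

\textbf{Perturbative expansion.} Reference~\cite{WM} works order by order in $\dJ$ and in the fluctuations of the collective modes. Its diagrams have two kinds of lines: disordered synapses, and propagators $Q$, which are controlled by Eq.~\eqref{eq:A3}. To order the terms, we give each line a factor $\lambda$.

Our first observation is that the resulting series is the ordinary Taylor series of a network with couplings
\begin{equation}
J(\lambda)=\lambda\,\dJ+UAY^\top,\qquad A=\lambda Q\,\big(I+\lambda\,\Omega(\lambda)Q\big)^{-1}.
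\label{eq:Jl}
\end{equation}
Here $\Omega(\lambda)$ is the loop gain computed with $\lambda\,\dJ$. The background and $Q$ keep their actual values, and the structured term acts on $\psi-\bar m$. Indeed, inserting $A$ between $U$ and $Y^\top$ changes only the collective propagator, which becomes
\[
A+A\,\Omega(\lambda)A+\cdots=A\big(I-\Omega(\lambda)A\big)^{-1}=\lambda Q .
\]
At $\lambda=1$ we have $A=I$, which is the original network. The strong feedback of a balanced network is thus resummed in $Q$ from the start, as in Ref.~\cite{WM}. The couplings \eqref{eq:Jl} are real and causal at each order, since $UAY^\top=\lambda B(I+\lambda R^sB)^{-1}$ with $B=UQY^\top$.

From now on $J$, $\dJ$ and $\Omega$ stand for $J(\lambda)$, $\lambda\,\dJ$ and $\Omega(\lambda)$, so both sides of Eq.~\eqref{eq:intro} are formal power series. On the right side the loop gain is $\bar\Omega=Y^\top(I-\Sigma\,\dJ)^{-1}\Sigma U$, and the collective propagator is $\lambda Q\big(I-\lambda(\bar\Omega-\Omega)Q\big)^{-1}$. This side is therefore expanded in $\bar\Omega-\Omega$, as in Sec.~SM.1.7 of Ref.~\cite{WM}.

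\textbf{Main result.}

\begin{thm}[Wakhloo and Mizera]
Under the conditions above, to every order in $\lambda$ and uniformly in $i$, $j$ and $\omega$,
\begin{equation}
C_{ij}=[G\Lambda G^\dagger]_{ij}+O(\epsilon_{ij}),\qquad
R_{ij}=[G\Sigma]_{ij}+O(\epsilon_{ij}[\omega]^{-p_0}),
\label{eq:main}
\end{equation}
where $\epsilon_{ij}=N^{-1/2}\delta_{ij}+N^{-1}[\omega]^{-p}$.
\end{thm}

Neither side is averaged over $\dJ$. The case $q=2$ of our $O(\cdot)$ is the root-mean-square criterion of Ref.~\cite{WM}, and Markov's inequality turns it into a bound with high probability. As in that paper, convergence of the series is not asserted.

\section{Derivation}

We first reduce the theorem to a statement about one matrix $\cE$. We then divide the diagrams into regular and irregular ones, bound the irregular ones, and show that the regular ones cancel.

It suffices to treat $p_0=0$ and $g=p$. To see this, multiply each $\hat x(\nu)$ by $[\nu]^{p_0}$, and divide $\dJ(\nu)$ and $U(\nu)$ by the same factor. This change of units multiplies $R$ and $\Sigma$ by $[\omega]^{p_0}$ and leaves $C$, $V$, $\Lambda$, $\Omega$ and $Q$ unchanged. Afterwards all background cumulants are bounded, $\dJ_{ij}=O(N^{-1/2}\gamma)$ and $|U_{i\rho}|\le u\gamma$.

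\subsection{Block equation}

Collect the two-point functions of $(\psi,\hat x)$, the couplings and the quantities \eqref{eq:SL} into
\[
\cF=\begin{pmatrix}C&R\\R^\dagger&0\end{pmatrix},\qquad
\cJ=\begin{pmatrix}0&J^\dagger\\J&0\end{pmatrix},\qquad
\cS=\begin{pmatrix}\Lambda&\Sigma\\\Sigma^\dagger&0\end{pmatrix}.
\]
The block $\langle\hat x\hat x\rangle_c$ of $\cF$ vanishes for any causal couplings, because the total probability does not depend on the input \cite{HRS}. We regard these as $N\times N$ matrices with $2\times2$ entries. Let $\delta\cJ$ be the disordered part of $\cJ$, and define two diagonal matrices by
\[
\cD_{ii}=\cF_{ii},\qquad
\cK_{ii}=\sum_k\delta\cJ_{ik}\,\cF_{kk}\,\delta\cJ_{ki}=\begin{pmatrix}0&K_i^*\\K_i&P_i\end{pmatrix}.
\]
Since
\[
I+\cD_{ii}\cK_{ii}=\begin{pmatrix}1+R_{ii}K_i&\;C_{ii}K_i^*+R_{ii}P_i\\0&1+R_{ii}^*K_i^*\end{pmatrix},
\]
the two definitions \eqref{eq:SL} say that $(I+\cD\cK)\cS=\cD$.

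Let $\bar\cF$ be $\cF$ with $C$ and $R$ replaced by $G\Lambda G^\dagger$ and $G\Sigma$. Block multiplication gives $(I-\cS\cJ)\bar\cF=\cS$. Multiplying by $I+\cD\cK$, we obtain $(I-\cD\cJ+\cD\cK)\bar\cF=\cD$. The error in the theorem is therefore
\begin{equation}
\cF-\bar\cF=\sum_{m\ge0}(\cD\cJ-\cD\cK)^m\,\cE,\qquad
\cE=\cF-\cD-\cD\cJ\cF+\cD\cK\cF.
\label{eq:err}
\end{equation}
The sum is finite at each order, because $\cJ$ and $\cK$ vanish at $\lambda=0$.

\subsection{Diagrammatic notation}

Network averages are background averages weighted by $e^{S}$, where
\[
S=\int dt\;\hat x^\top\big[\dJ*\psi+(UAY^\top)*(\psi-\bar m)\big]
\]
\cite{MSR,HRS}. The cumulant of two fields $\zeta,\zeta'$ is therefore $\sum_n\langle\zeta;\zeta';S;\dots;S\rangle_{0,c}/n!$, with $n$ copies of $S$. We apply the formula of Leonov and Shiryaev \cite{LS}: a joint cumulant of products is the sum, over those partitions of the factors that connect all the products, of the product of the cumulants of the blocks. By independence, each block belongs to a single cell.

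Thus $\cF_{ij}$ is a sum over connected diagrams with $n$ numbered edges, each divided by $n!$. An edge is either \emph{random} ($\dJ$) or \emph{structured} ($UAY^\top$). A vertex is a background cumulant labeled by a cell, and different vertices may have the same label. The vertices containing $\zeta$ and $\zeta'$ are the \emph{roots}, labeled $i$ and $j$. The shift $\bar m$ affects only one-leg vertices, which remain bounded. Frequency is conserved at each vertex, with $\omega$ entering at one root and leaving at the other. As usual, the integration variables can be taken to be the frequencies of the edges outside \emph{any} spanning tree.

A \emph{cut edge} is an edge that lies on every path between the roots, where paths ignore synaptic direction. It carries frequency $\pm\omega$, and we orient it from the first root to the second. Removing it factorizes the diagram into a \emph{head}, an entry of $\cJ$, and a \emph{tail}. If head and tail have $n_1$ and $n_2$ edges, the edge numbers can be distributed in $n!/(n_1!n_2!)$ ways, so the factorials match. This gives the \emph{product rule}: if $X$ and $X'$ are sums of diagrams with multiplicities, then the multiplicity of a diagram in $X\cJ X'$ is
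\begin{equation}
\sum_{\text{cut edges}}(\text{multiplicity of the head in }X)\,(\text{multiplicity of the tail in }X').
\label{eq:prod}
\end{equation}
For $X\,\delta\cJ\,X'$ the sum is restricted to random cut edges.

The \emph{skeleton} of a diagram is obtained by merging vertices with the same label into a \emph{node}, and all edges between the same two nodes into a \emph{link}. Edges within one node form a loop, which counts as a cycle. The \emph{shape} of a diagram records everything except which distinct cells its nodes stand for. There are finitely many shapes at each order. By the product rule, multiplicities in Eq.~\eqref{eq:err} depend only on the shape.

We call a diagram \emph{regular} if
\begin{enumerate}
\item its skeleton is a tree;
\item each link of the \emph{spine}, the path from $i$ to $j$ in this tree, is a single edge;
\item every other link is a single edge or two random edges.
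\end{enumerate}
The spine has no links when $i=j$.

\subsection{Large-$N$ analysis}

We sum over cells first and integrate over frequencies afterwards.

\begin{prop}\label{p:sum}
Fix a shape and its edge frequencies $\nu_e$. Pin some nodes to distinct cells, and let $T$ be a spanning forest of the skeleton with exactly one pinned node in each tree. Suppose that $T$ has $t$ links, of which $s$ are single random edges. Then, for any bounded deterministic function $c$ of the labels,
\[
\sum_{\rm labels}c\prod_{e\ \rm random}\dJ_e(\nu_e)
=O\Big(N^{t-s/2}\prod_{e\ \rm random}N^{-1/2}\gamma(\nu_e)\Big),
\]
where the sum assigns distinct unused cells to the unpinned nodes.
\end{prop}

\begin{proof}
Match each link of $T$ with its endpoint farther from the pinned node. This is a bijection onto the unpinned nodes. Call the $s$ nodes matched with single random edges \emph{exposed}.

For even $q$, expand the $q$th absolute moment as a sum over $q$ labelings. If the cell at an exposed node occurs in only one labeling, the matched factor $\dJ_e$ is centered and independent of all other factors, so the term vanishes. Each surviving term thus involves at most $q(t-s)+qs/2$ unpinned cells. There are $O(N^{q(t-s/2)})$ such terms, and H\"older's inequality bounds each one.
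\end{proof}

\begin{prop}\label{p:edge}
A structured edge of frequency $\nu$ is a sum of $r^2$ terms. Each is a bounded deterministic function of the labels times a label-independent factor that is both $O(N^{-1/2}\gamma(\nu))$ and $O(N^{-1})$.
\end{prop}

\begin{proof}
The diagrams of $\sum_jR^s_{ij}U_{j\rho}$ have only random edges. Apply Prop.~\ref{p:sum} with only $i$ pinned, absorbing the cumulants and $U_{j\rho}/(u\gamma)$ into $c$. There are at least $2t-s$ edges, so no positive power of $N$ remains, and each integration variable has its own integrable factor $\gamma$. Hence $\sum_jR^s_{ij}U_{j\rho}=O(u\gamma)$ and $\Omega=O(Nuy\gamma)$.

Equation~\eqref{eq:A3} now gives $\Omega Q=O(\beta\gamma)=O(1)$. So $A=\lambda Q\sum_m(-\lambda\Omega Q)^m$ obeys $uyA=O(\beta/N)$. In the edge $\sum_{\rho\sigma}U_{k\rho}A_{\rho\sigma}Y_{l\sigma}$, take $uy\gamma A_{\rho\sigma}=O(\beta\gamma/N)$ as the label-independent factor. The two claimed bounds follow from $\beta\le\sqrt N$ and $\beta\gamma\le1$.
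\end{proof}

The second bound lets a structured edge pay for a sum over cells, and the first lets it pay for a frequency integral. A spanning forest assigns these roles so that no structured edge has to do both.

\begin{prop}\label{p:small}
The sum of all diagrams with roots $i,j$ and a given irregular shape is $O(\epsilon_{ij})$.
\end{prop}

\begin{proof}
Consider any shape, with $n$ edges, and pin $i$ and $j$. Choose a spanning tree of the skeleton. If $i\ne j$, delete one link from its path between $i$ and $j$, choosing a link with several edges if there is one. Call the resulting forest $T$.

On each link of $T$, \emph{reserve} one structured edge if it has any. Otherwise reserve two random edges, or the only one. Let $F$ be the set of reserved structured edges, and let $z$ be the number of unreserved edges in the diagram. Counting link by link gives $n+|F|=2t-s+z$.

\emph{Sum over cells.} Take the label-independent factors of Prop.~\ref{p:edge} out of the sum. Bound them by $N^{-1}$ on $F$ and by $N^{-1/2}\gamma$ elsewhere. By Prop.~\ref{p:sum}, the sum at fixed frequencies is
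\begin{equation}
O\Big(N^{t-s/2-(n+|F|)/2}\prod_{e\notin F}\gamma(\nu_e)\Big)=O\Big(N^{-z/2}\prod_{e\notin F}\gamma(\nu_e)\Big).
\label{eq:fixed}
\end{equation}

\emph{Integral over frequencies.} The edges of $F$ lie on distinct links of the forest $T$, so they contain no cycle of the diagram. Extend $F$ to a spanning tree of the diagram. Each integration variable then has its own factor $\gamma$, and the integral is $O(N^{-z/2})$.

If $i\ne j$, then $F$ does not connect the roots. The net frequency $\omega$ must leave the $F$-component of the first root, so some edge $f$ leaving it has $|\nu_f|\ge|\omega|/n$. Split the integral according to $f$, and in each part extend $F\cup\{f\}$ to a spanning tree. The factor $\gamma(\nu_f)\le n^p\gamma(\omega)$ is left over. The shape therefore contributes
\begin{equation}
O(N^{-z/2})\quad(i=j),\qquad O\big(N^{-z/2}\gamma(\omega)\big)\quad(i\ne j).
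\label{eq:shape}
\end{equation}

\emph{Counting unreserved edges.} A cycle in the skeleton gives a link outside its spanning tree, and hence an unreserved edge. A link that is neither a single edge nor two random edges also contains an unreserved edge. So an irregular shape with $i=j$ has $z\ge1$. For $i\ne j$ the deleted link is unreserved as well. If it has several edges, then $z\ge2$. If not, the whole path consists of single edges, and an irregular shape must have one of the two defects just listed on another link. Again $z\ge2$.
\end{proof}

\subsection{Round trips}

\begin{prop}\label{p:cancel}
A regular diagram has multiplicity zero in $\cE$, and its tail at any cut edge is regular.
\end{prop}

\begin{proof}
Call a cut edge a \emph{departure} if it starts at a vertex labeled $i$. A \emph{round trip} is a random cut edge from $i$ to some cell $k$, together with a later random cut edge from $k$ to $i$. By the product rule, $\cD\cJ\cF$ counts departures and $\cD\cK\cF$ counts round trips. The multiplicity of any diagram in $\cE_{ij}$ is therefore
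\begin{equation}
(1-\delta_{ij})-\#\{\text{departures}\}+\#\{\text{round trips}\}.
\label{eq:count}
\end{equation}

In a regular diagram, a path between the roots projects to a walk from $i$ to $j$ on a tree. It crosses each spine link, whose single edge is thus a cut edge oriented toward $j$. It crosses any other link an even number of times, first away from the spine. Such a link has at most two edges, so a path that uses one of them uses both. Hence the link contains either no cut edge, or two random cut edges, one going out and a later one coming back.

Now sum over the links at node $i$. Each link off the spine contributes equally many departures and round trips. There is a spine link exactly when $i\ne j$, and it contributes one departure and no round trip. So \eqref{eq:count} vanishes.

Finally, consider a tail, with roots $k$ and $j$. Its skeleton is a subtree, and each of its links is still a single edge or two random edges. A link on its spine lies on the tree path from $i$ to $j$ or on the one from $i$ to $k$. In the first case it was already a single edge. In the second case, one of its at most two edges is the cut edge or belongs to the head, since these connect $i$ to $k$. So the tail is regular.
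\end{proof}

\begin{proof}[Proof of the theorem]
By the product rule, the multiplicity of a diagram in Eq.~\eqref{eq:err} is a linear combination of the multiplicities in $\cE$ of the diagram and of its tails. For a regular diagram these all vanish, by Prop.~\ref{p:cancel}. Each order of $\cF-\bar\cF$ is thus a finite combination of irregular shapes, and is $O(\epsilon_{ij})$ by Prop.~\ref{p:small}. Reading off the two upper blocks and restoring the units gives Eq.~\eqref{eq:main}.
\end{proof}

\textbf{Higher cumulants.} Equation~\eqref{eq:fixed} and the bound $O(N^{-z/2})$ on its integral hold with any number of roots. If $b$ distinct cells are pinned, $T$ omits at least $b-1$ links of the connected skeleton, so $z\ge b-1$. A cumulant involving $b$ distinct cells is therefore $O(N^{(1-b)/2})$, as found in Ref.~\cite{WM}.

\section{Multisynaptic decomposition}

The same estimate gives the high-frequency formula that Ref.~\cite{WM} uses to infer connectivity. Every diagram of
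\[
\bar\cF-\cS-\cS\cJ\cS=\cS\cJ\cS\cJ\bar\cF,\qquad \cS=\sum_m(-\cD\cK)^m\cD,
\]
has at least two cut edges. A cut edge belongs to every spanning tree. Unless it was the edge $f$, we discarded its factor $\gamma(\omega)$ in deriving Eq.~\eqref{eq:shape}, or its factor $\beta\gamma$ if it was in $F$.

For $i\ne j$ we have $z\ge1$, and restoring one such factor gives $O(N^{-1/2}\beta\gamma^2)$. For $i=j$, the cut edges of a regular diagram are random, which gives $O(\gamma^2)$, and the irregular diagrams give $O(N^{-1/2})$. Hence
\begin{equation}
C_{ij}=[\Lambda+V\Lambda+\Lambda V^\dagger]_{ij}+O(\epsilon'_{ij}),\qquad
R_{ij}=[\Sigma+V\Sigma]_{ij}+O(\epsilon'_{ij}[\omega]^{-p_0}),
\end{equation}
with $\epsilon'_{ij}=\epsilon_{ij}+(\delta_{ij}+N^{-1/2}\beta)\gamma^2$. Since $\beta\le\sqrt N$, this implies the error $\epsilon_{ij}+\omega^{-2p}$ stated in Ref.~\cite{WM}.

Equation~\eqref{eq:SL} gives $\Lambda_{ii}=C_{ii}+O(\gamma^2)$, and $V_{ij}=O(N^{-1/2}\gamma)$. For $i\ne j$ we conclude that
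\begin{equation}
C_{ij}=V_{ij}C_{jj}+C_{ii}V_{ji}^*+O\big(N^{-1/2}\gamma\,(N^{-1/2}+\beta\gamma)\big).
\end{equation}
If $\beta=1$, the error falls below the monosynaptic scale $N^{-1/2}\gamma$ whenever $N,\omega\gg1$. Under tight balance this requires $\omega^p\gg\sqrt N$.

\section{Discussion}

We have derived the equations of Wakhloo and Mizera from the count \eqref{eq:count} and the estimate \eqref{eq:shape}. Formulae of this type go back to work on point processes and stochastic networks \cite{Hawkes,GS}. For chaotic rate networks, Shen and Hu proposed the linear form as an ansatz \cite{ShenHu}, and Wakhloo derived it with diagrams \cite{Wakhloo}. Clark derived it for general units by a two-site cavity method \cite{Clark}. His argument does not expand in the coupling, but it assumes centered i.i.d.\ weights and an interchange of limits.

Several of our ingredients are borrowed. The expansion around independent cells, the dominance of trees, and the observation that a large frequency must cross the diagram all appear in Ref.~\cite{WM}. Proposition~\ref{p:sum} is a moment count of the kind used for graph matrices \cite{AMP}. In the theory of message passing, it is known that the Onsager term removes backtracking \cite{BLM,JP} and that diagrams with cycles stay negligible under later operations \cite{JP}. The relation $\cE\simeq0$ is a dynamical analog of the Thouless--Anderson--Palmer equation for spin-glass correlations \cite{ABSY}, whose resolvent form was proved at zero field and high temperature using self-avoiding paths \cite{BSXY}. The block notation is that of Ref.~\cite{MSR}, and Eq.~\eqref{eq:Jl} is a counterterm construction in the spirit of Ref.~\cite{RWPS}.

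Three steps account for the shorter proof. (i) We verify an equation written directly in the true diagonals $C_{ii}$ and $R_{ii}$. There is then no self-energy to identify, and so no Schur complement or cavity comparison. (ii) Equation~\eqref{eq:Jl} turns collective fluctuations into ordinary edges. This removes the Hessian calculation and its remainder series. (iii) We pass from $\cE$ to the final error through the tails of regular diagrams. Small entries of $\cE$ could otherwise add coherently under the resolvent, and this step rules that out with no further estimate.

We have not revisited the mean-field equations for the diagonals or the inverse problem, which are separate results of Ref.~\cite{WM}. Our constants grow with the order in $\lambda$, so a nonperturbative version of the theorem at this generality would need a further argument.

\end{document}
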